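# Exactly when do random projection forests fail?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Garreau and von Luxburg (2018) showed that forests of deep random projection trees are inconsistent when the covariates follow a doubling measure, the leaf size is a large constant, and there is no subsampling. We remove these restrictions and prove a matching converse. For every nonatomic distribution on $[0,1]^d$, a forest of $T$ trees with leaf size $k$, each grown on $s$ of the $n$ observations, has a variance term of exact order $k^{-1}(s/n+1/T)$. This holds at every sample size, with constants depending only on $d$. For every nonconstant square-integrable regression function, the forest is consistent if and only if $s/k$, $nk/s$ and $kT$ all tend to infinity. The proof cannot rely on nearest neighbors, since we show that these trees can lose them with probability close to one.

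## 1 Introduction

A random forest (Breiman, 2001) averages many randomized trees. Its trees are usually too deep to be consistent individually, so its success depends on how much the averaging reduces variance. The user influences this through the leaf size $k$, the subsample size $s$ and the number of trees $T$.

Tang et al. (2018) found that random splits alone may not reduce variance enough. Their Theorem 1 concerns deep trees that ignore the labels and are grown on the whole sample. If such a tree keeps a query with its nearest neighbor with nonvanishing probability, the forest is inconsistent. Their Theorem 2 verifies this hypothesis for random projection trees and spill trees on doubling measures of dimension $d_0\ge2$. For random projection trees, it needs a leaf size exponential in $d_0^3$. They leave open the cases of intermediate subsample sizes, finitely many trees, and the bootstrap.

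We settle all three cases for random projection forests, with no regularity assumption on the covariates. The answer does not depend on their distribution. Random projections never reduce the variance term by more than a constant factor, and any further reduction must come from subsampling or from larger leaves.

## 2 Background on random projection forests

Let $X,X_1,\dots,X_n$ be independent with law $\mu$ on $[0,1]^d$. We assume throughout that $\mu$ has no atoms, so that the sample points are distinct and can be separated. The responses are $Y_i=\eta(X_i)+\varepsilon_i$ with $\eta\in L^2(\mu)$. The $\varepsilon_i$ are centered, have variance $\sigma^2>0$, and are independent of each other and of all other variables. An estimator is *consistent* if $\mathbb E|\widehat\eta_n(X)-\eta(X)|^2\to0$.

We write $B$ and $\bar B$ for open and closed Euclidean balls. The positive constants $C$ and $c_d$ depend only on $d$ and may change between lines.

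**Random projection trees.** We use Algorithm 1 of Tang et al. (2018). The root cell is $\mathbb R^d$, and a node with $N\le k$ points is a leaf. If $N>k$, draw $U$ uniformly on the unit sphere and, independently, $q$ uniformly on $[1/4,3/4]$. The *pivot* $z$ is the point of the node whose projection on $U$ has rank $\min(\lceil qN\rceil,N-1)$. The cell is divided into its part in $\{x:U\cdot x\le U\cdot z\}$ and the rest. The cap $N-1$ prevents empty leaves and matters only for $N\le3$. We denote by $A(x)$ the leaf cell containing $x$.

Three elementary facts are used repeatedly.

- Each child receives between $N/7$ and $6N/7$ points.
- The law $p_N$ of the pivot's rank is unimodal and bounded by $3/N$. For $N\ge4$ it is bounded by $2/N$.
- For a unit vector $e$, we have $\mathbb P(|U\cdot e|\le t)\le\sqrt d\,t$.

**Forests.** Let $1\le k\le s\le n$ and $1\le T\le\infty$. All three parameters may depend on $n$. Each tree independently draws $s$ indices, with or without replacement, and is grown on the set of selected points. A repeated point is kept once. Drawing $s=n$ indices with replacement is the bootstrap.

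The number $\hat s\le s$ of distinct indices has mean at least $(1-1/e)s$ and variance at most $s/2$ (Section C). Hence
$$\mathbb P(\hat s\ge s/4)\ge1/2,\qquad \mathbb P(\hat s<s/4)\le4/s.\tag{2.1}$$
Every leaf contains at least $\min(k,\hat s)/7$ points, so a tree has at most $7s/k$ leaves.

A tree gives equal weights $w_i(x)$, summing to one, to its sample points in $A(x)$. The forest predicts $\widehat\eta_n(x)=\sum_iW_i(x)Y_i$, where $W_i$ is the average of $w_i$ over the trees. For $T=\infty$, this average is the conditional expectation $\bar W_i$ of $w_i$ given the data. Since the weights ignore the labels, the mean squared error equals $\mathrm{Bias}_n+\sigma^2\,\mathrm{Div}_n$, where
$$\mathrm{Bias}_n=\mathbb E\Big|\sum_iW_i(X)\eta(X_i)-\eta(X)\Big|^2,\qquad \mathrm{Div}_n=\mathbb E\sum_iW_i(X)^2.$$
The *diversity condition* of Tang et al. is $\mathrm{Div}_n\to0$.

### 2.1 Related work

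The closest results are those of Tang et al. (2018), which use the nearest-neighbor analysis of Dasgupta and Sinha (2015). Chetverikov, Shaikh and Wilhelm (2026) prove inconsistency of deep bootstrap forests with label-dependent splits. They treat a single covariate, for which the nearest neighbor always shares the query's leaf.

For axis-aligned trees in higher dimension, the variance lower bounds of Lin and Jeon (2006) and Wager and Athey (2018) assume a density and lose powers of a logarithm. Some loss is unavoidable there: Arnould, Boyer and Scornet (2023) prove that fully grown median forests are consistent without subsampling, for uniform covariates and $d\ge2$.

On the positive side, the conditions $s\to\infty$ and $s/n\to0$ suffice for quantile forests (Scornet, 2016) and for bagged nearest neighbors (Biau and Devroye, 2010). Bettinger and Portier (2026) obtain rates for bootstrap forests whose leaves are shape-regular. For other variants of random projection trees, Dhesi and Kar (2010) study the shape of the cells, and Kpotufe and Dasgupta (2012) study regression after pruning.

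### 2.2 Overview of the results

Section 3 replaces nearest-neighbor preservation by a weaker property, which we call anchoring. Section 4.1 shows that random projection trees are anchored for every $\mu$, and deduces our main result, Theorem 1. Section 4.2 treats the bias and characterizes consistency. All proofs are in the Appendix.

## 3 Inconsistency of anchored forests

In this section the base tree is any construction that ignores the labels.

**Definition 1 (Anchoring).** *A base tree is $(p,\beta)$-anchored if there is a deterministic measurable family of sets $G(x)$, with $\mu(G(x))\le\beta$, such that*
$$\mathbb E\sum_iw_i(X)\mathbb 1_{X_i\in G(X)}\ge p.$$

The sets $G(x)$ may have any shape and may depend on $\mu$, $s$ and $k$.

**Lemma 1 (Anchoring limits diversity).** *A forest of $(p,\beta)$-anchored trees satisfies $\mathrm{Div}_n\ge p^2/(n\beta)$, for every $T$.*

The argument is the Cauchy–Schwarz step that Lin and Jeon (2006) apply to potential nearest neighbors. Choosing balls for the sets $G(x)$ gives the following extension of Theorem 1 of Tang et al. Ties in distance are broken lexicographically.

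**Proposition 1 (Nearest-neighbor preservation with resampling).** *Suppose that leaves have at most $k$ points. Suppose also that the nearest neighbor of $X$ in the subsample lies in the leaf of $X$ with probability at least $p$. Then $\mathrm{Div}_n\ge p^3s/(64nk^2)$.*

## 4 Consistency and inconsistency of random projection forests

### 4.1 Too little subsampling fails on every distribution

**Theorem 1 (The variance has the same order for all distributions).** *For every nonatomic $\mu$ on $[0,1]^d$, all $1\le k\le s\le n$, all $1\le T\le\infty$, and both resampling schemes,*
$$\frac{c_d}{k}\Big(\frac sn+\frac1T\Big)\le\mathrm{Div}_n\le\frac{56}{k}\Big(\frac sn+\frac1T\Big).$$
*In particular, without subsampling or with the bootstrap, the mean squared error is at least $c_d\sigma^2/k$ for every $n$, $\mu$ and $\eta$.*

The theorem includes fully grown trees and singular distributions. Nearest-neighbor preservation cannot give such a uniform bound.

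**Proposition 2 (Nearest neighbors can be lost).** *Fix $d\ge2$ and $k$, and disable subsampling. There are nonatomic laws $\mu_n$ under which the probability that $A(X)$ contains the nearest neighbor of $X$ tends to zero.*

We use the following geometric fact in its place.

**Proposition 3 (Leaves overlap a deterministic partition).** *For each $\alpha_0\in(0,1)$ there is $\delta=\delta(d,\alpha_0)>0$ with the following property. Given $\mu$ and $1\le k\le s$, there is a finite Borel partition of $[0,1]^d$ into groups of mass at most $k/s$ such that*
$$\mathbb P\big(\mu(A(X)\cap G(X))<\delta k/s\big)\le\alpha_0 .$$
*Here $G(x)$ is the group containing $x$, and the tree is grown on any fixed number $s'\in[s/4,s]$ of independent points with law $\mu$.*

**Regular points and stars.** The difficulty comes from points that lie near a tiny, heavy cluster. If the cluster holds $2^b$ leaves' worth of mass, then about $b$ cuts on the path of such a point pass through the cluster. The leaf becomes a needle of angular width about $1/b$. We show that most needles point toward a single cluster that is determined by $\mu$.

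To state this, fix a mass $m$. For integers $b\ge0$ put
$$\rho_b(x)=\inf\{r:\mu(\bar B(x,r))\ge2^bm\},\qquad \omega_b(x)=\Big(\sum_{j\ge b}\frac1{\rho_j(x)}\Big)^{-1}.$$
Both are infinite when $2^bm>1$. Otherwise $\rho_b$ is positive and 1-Lipschitz, and
$$\mu(B(x,\rho_b(x)))\le2^bm\le\mu(\bar B(x,\rho_b(x))).$$
Both $\rho_b$ and $\omega_b$ are nondecreasing in $b$, and $\omega_b\le\rho_b$.

**Lemma 2 (Structure of an arbitrary measure).** *For $\alpha\in(0,1)$ there are integers $L\ge d$ and $J\ge1$, depending only on $d$ and $\alpha$, with the following property. For every $\mu$ and $0<m\le2^{-J}$, the cube is a disjoint union of Borel sets of three kinds.*

1. *An exceptional set of mass at most $\alpha$.*
2. *At most $1/m$ regular sets. Each has mass at most $2^Jm$ and a center $c$. Its points satisfy $|x-c|\le J\omega_J(c)$ and $\omega_J(x)\ge\frac34\omega_J(c)$.*
3. *For each level $b\ge L$, at most $2^{-b}/m$ nonempty stars $E(b,c)$. The zone of a star is $Z=B(c,R)$, where $R=2^{-b}\omega_{b+1}(c)\in(0,\infty]$. Each $x\in E(b,c)$ has $t=|x-c|>0$ and satisfies:*
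   - *(S1) $\mu(\bar B(c,2^{-b}t))\ge2^bm$ and $\mu\{z:2^{-b}t<|z-c|<2^bt\}\le2^{b/4}m$;*
   - *(S2) $\omega_0(x)\ge t/(7b)$;*
   - *(S3) $t\le R/2$ and $2R\le\alpha\,\omega_{b+1}(x)$;*
   - *(S4) $x$ is outside the zone of every other star of level at most $b$.*

The groups of Proposition 3 are mainly the regular sets and radial pieces of thin sectors of the stars.

### 4.2 Too much subsampling fails on every nonconstant signal

**Theorem 2 (When the bias vanishes).** *Let $\mu$ be nonatomic, and suppose that $\eta\in L^2(\mu)$ is not almost surely constant. Then $\mathrm{Bias}_n\to0$ if and only if $s/k\to\infty$.*

For these trees, this sharpens Theorem 3 of Tang et al., which treats constant $s$ and $k=1$, and whose proof produces one unfavorable $\eta$. Theorems 1 and 2 together give the full answer.

**Theorem 3 (Characterization of consistency).** *Under the assumptions of Theorem 2, the random projection forest is consistent if and only if*
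$$\frac sk\to\infty,\qquad\frac{nk}{s}\to\infty,\qquad kT\to\infty.$$

For constant $\eta$ the bias is zero, and the first condition is dropped.

## 5 Discussion

Whether a random projection forest is consistent can be read from its parameters. With bounded leaves, the conditions are $s\to\infty$, $s/n\to0$ and $T\to\infty$, at any speeds.

The results have limits. Our constant $c_d$ is very small and depends on the ambient dimension, and we do not determine its best order. Spill trees are covered only through Proposition 1. We do not treat label-dependent splits, or bootstrap trees whose quantiles count repeated points with multiplicity.

## References

- L. Arnould, C. Boyer and E. Scornet. Is interpolation benign for random forest regression? *AISTATS*, 2023.
- J. Bettinger and F. Portier. A new look at forests: the double bootstrap random forest. arXiv:2612.09941, 2026.
- G. Biau and L. Devroye. On the layered nearest neighbour estimate, the bagged nearest neighbour estimate and the random forest method in regression and classification. *J. Multivariate Anal.*, 2010.
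- L. Breiman. Random forests. *Machine Learning*, 2001.
- D. Chetverikov, A. Shaikh and D. Wilhelm. Inconsistency of deep random forests. arXiv:2612.06569, 2026.
- S. Dasgupta and Y. Freund. Random projection trees and low dimensional manifolds. *STOC*, 2008.
- S. Dasgupta and K. Sinha. Randomized partition trees for nearest neighbor search. *Algorithmica*, 2015.
- A. Dhesi and P. Kar. Random projection trees revisited. *NIPS*, 2010.
- S. Kpotufe and S. Dasgupta. A tree-based regressor that adapts to intrinsic dimension. *J. Comput. System Sci.*, 2012.
- Y. Lin and Y. Jeon. Random forests and adaptive nearest neighbors. *JASA*, 2006.
- E. Scornet. On the asymptotics of random forests. *J. Multivariate Anal.*, 2016.
- C. J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 1977.
- C. Tang, D. Garreau and U. von Luxburg. When do random forests fail? *NeurIPS*, 2018.
- S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. *JASA*, 2018.

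# Appendix

Section A proves the statements above in their order of appearance. It uses four independent lemmas from Section B and two classical facts recalled in Section C.

## A Proofs of the main results

**Proof of Lemma 1.** By linearity and Cauchy–Schwarz,
$$p^2\le\Big(\mathbb E\sum_iW_i(X)\mathbb 1_{X_i\in G(X)}\Big)^2\le\mathrm{Div}_n\cdot\mathbb E\sum_i\mathbb 1_{X_i\in G(X)}\le n\beta\,\mathrm{Div}_n.\qquad\square$$

**Proof of Proposition 1.** Order the points $z$ lexicographically by $(|z-x|,z_1,\dots,z_d)$. For a nonatomic measure, initial segments of this order take every intermediate mass, as one sees by taking quantiles in each coordinate successively.

Let $G(x)$ be an initial segment of mass $\beta=\min(1,16/(ps))$. By (2.1), $\mathbb E[1/\hat s]\le8/s$. Since $(1-\beta)^{\hat s}\le1/(\beta\hat s)$, the nearest neighbor is outside $G(X)$ with probability $\mathbb E(1-\beta)^{\hat s}\le p/2$. The tree is therefore $(p/(2k),\beta)$-anchored, and Lemma 1 applies. $\square$

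**Proof of Theorem 1.** The trees are independent given the data, so
$$\mathrm{Div}_n=\Big(1-\frac1T\Big)\mathbb E\sum_i\bar W_i(X)^2+\frac1T\,\mathbb E\sum_iw_i(X)^2 .$$
The last sum is the reciprocal of the number of points in the leaf. By (2.1), its expectation lies between $1/k$ and $56/k$. Moreover,
$$\bar W_i\le\mathbb E\Big[\frac{\hat s}{n}\cdot\frac7{\min(k,\hat s)}\Big]\le\frac{7s}{nk},\qquad\sum_i\bar W_i=1.$$
This gives the upper bound, and also $\mathrm{Div}_n\ge1/(kT)$. By Lemma 1, it remains to show that the tree is $(c_d,Ck/s)$-anchored.

*Step 1: a coarser tree.* Set $C_0=e^{11}$, $C_1=64C_0$ and $P_0=56C_1$. Fix an absolute integer $k_1$ with
$$k_1/7-P_0\ge2P_0C_0(14P_0+1).$$
Put $k'=k$ if $k\ge14P_0$, and $k'=k_1$ otherwise. Thus $k\le k'\le k_1k$.

If $s<4k'$, the choice $G(x)=[0,1]^d$ suffices. Otherwise, take the partition of Proposition 3 for $k'$, $s$ and $\alpha_0=1/8$. Condition on the selected indices and assume $\hat s\ge s/4$, which has probability at least $1/2$. Stop the tree at leaf size $k'$, and let $A'$ be the resulting cell of $X$. We claim that, with probability at least $1/2$,
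$$\mu(A'\cap G(X))\ge\delta k'/s,\qquad\mu(A')\le C_1k'/s,\qquad A'\text{ contains at most }P_0\text{ pivots}.\tag{A.1}$$

The first condition fails with probability at most $1/8$. Lemma 3 and exchangeability give $\mathbb E\mu(A')\le C_0(k'+1)/(\hat s+1)\le8C_0k'/s$, so the same bound holds for the second. The stopped tree has at most $7s/k'$ pivots. The cells that satisfy the second condition but not the third therefore have total mass at most $7C_1/P_0=1/8$. This proves the claim.

*Step 2: from mass to sample points.* Let $\mathcal F$ record the directions and quantile levels of the stopped tree, the index sets of its nodes, and the indices and positions of its pivots. Call the other sample points *free*.

Given $\mathcal F$, the free points are independent, and each has law $\mu$ conditioned on its cell. Indeed, ties between projections have probability zero. Once the pivots and the randomization are fixed, prescribing the index sets only requires each free point to lie in its prescribed cell.

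On (A.1), the cell $A'$ contains $F\ge k'/7-P_0$ free points. Each belongs to $G(X)$ with conditional probability at least $\nu=\delta/C_1$. If $k\ge14P_0$, then $A'=A(X)$ and at least half of its points are free. The conditional expected weight of $G(X)$ is then at least $\nu/2$.

Suppose instead that $k<14P_0$. Fix $\mathcal F$, together with a cell $A'$ and a group $G$ satisfying (A.1), and condition on $X\in A'\cap G$. With probability at least $\nu^{k_1}$, all free points of $A'$ lie in $G$. Given this event, they and $X$ are $F+1$ exchangeable points.

Now continue the tree down to leaf size $k$. By Lemma 3, each old pivot in $A'$ shares the final leaf of $X$ with probability at most $C_0(k+1)/(F+1)$. By the choice of $k_1$, none does with probability at least $1/2$. In that case all the weight falls in $G$.

In both cases the expected weight of $G(X)$ is at least $c_d$. $\square$

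**Proof of Proposition 2.** Let
$$X=e^{-n^3\Gamma}(\cos\Phi,\sin\Phi,0,\dots,0),$$
where $\Gamma$ and $\Phi$ are independent and uniform on $[0,1]$ and $[0,\pi/4]$. With probability tending to one, any two of the $n+1$ norms differ by a factor greater than $2n$.

Fix small $\alpha,\gamma>0$. With probability $1-2\gamma-o(1)$, at least $2\gamma n+1$ sample points have smaller norm than $X$. Let $x$ have the largest norm among them. It is the nearest neighbor of $X$. Indeed, $|X|^2-|X-z|^2$ is at least $|X||x|$ for $z=x$, at most $|X||x|/n$ for sample points of smaller norm, and negative for the rest.

Apply Lemma 5 with $c=0$ and $b=\lceil\log_2(n/k)\rceil$. The core contains at least $2\gamma n\ge\gamma2^bk$ points, and the moat contains only $x$. The query lies on the half-line with direction $X/|X|$. Its angle $\theta$ with $x$ is the distance between two independent copies of $\Phi$. Hence $X$ shares a leaf with its nearest neighbor with probability at most
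$$2\gamma+4\alpha+\mathbb Ee^{1-ab\theta}+o(1).$$
Let $n\to\infty$, and then let $\alpha,\gamma\to0$. $\square$

**Proof of Proposition 3.** We construct the groups, discard a random set of small expected mass, and show that only $O(s/k)$ leaf–group pairs still intersect. Apply Lemma 2 with a small $\alpha$ and with $m=\alpha2^{-J}k/s$.

*Step 1: the groups.* Each regular set is a group. Divide the exceptional set into finitely many groups of mass at most $m$.

Let $\mathcal V_b$ be a maximal $\alpha/(8b)$-separated subset of the unit sphere. For $x\in E(b,c)$, let $v(x)\in\mathcal V_b$ be closest to the direction of $x-c$. Put $x'=c+|x-c|v(x)$. By (S2),
$$|x-x'|<\alpha\omega_0(x)\le\alpha\omega_J(x).\tag{A.2}$$
Call $E(b,c,v)=\{x\in E(b,c):v(x)=v\}$ a *sector*. Order it by distance to $c$, breaking ties lexicographically. Cut it into at most $1+\mu(E(b,c,v))/m$ order intervals of mass at most $m$. These intervals are the remaining groups.

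*Step 2: good points.* Let $A_b(x)$ be the first cell on the path of $x$ with at most $2^bk$ sample points. A point of a regular set is *good* if (G1) below holds. A point of a star $E(b,c)$ is *good* if all four conditions hold.

- (G1) $B(x,\alpha\omega_J(x))\subset A(x)$.
- (G2) The zone of the star is contained in $A_b(x)$.
- (G3) The directions of the cuts from $A_b(x)$ down to $A(x)$ are $\tau_b$-generic in the sense of Lemma 6, where $\tau_b=\alpha(5b)^{-d}$.
- (G4) $A(x)$ meets at most $M$ of the half-lines $\{c+uv:u\ge|x-c|\}$, $v\in\mathcal V_b$.

We show that, for a suitable $M=M(d,\alpha)$, each nonexceptional point is good with probability at least $1-C\alpha$.

Lemma 4 handles (G1). It also handles (G2), because (S3) gives $Z\subset B(x,\alpha\omega_{b+J}(x))$.

Condition (G3) involves at most $5b$ cuts. Each direction is uniform and independent of the past, so we can pad the list to $5b$ independent uniform directions. A union bound over one direction and $d-1$ others bounds the failure probability by $(5b)^d\sqrt d\,\tau_b=\sqrt d\,\alpha$.

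For (G4), put $\gamma=\alpha2^{-J}/8$. By (S1), the core and the moat of Lemma 5 contain binomial numbers of sample points, with means at least $2\gamma2^bk$ and at most $2^{b/4}k$ respectively. Suppose that $b\ge b_1$, for a large enough $b_1=b_1(d,\alpha)$. By the Chebyshev and Markov inequalities, both counts meet the requirements of that lemma with probability at least $1-2\alpha$.

On this event and on (G2), condition on the sample and on the path down to $A_b(x)$. Apply Lemma 5 to the points of $A_b(x)$. By a volume bound, at most $(Cj/\alpha)^d$ elements of $\mathcal V_b$ are within angle $j/b$ of $x-c$, for $j\ge1$. The number of half-lines met, restricted to the event $\Omega$ of the lemma, thus has expectation at most
$$M_0=\sum_{j\ge1}(Cj/\alpha)^de^{1-a(j-1)}<\infty .$$
Choose $M\ge M_0/\alpha$ and use Markov's inequality. Also take $M\ge|\mathcal V_b|$ for all $b<b_1$, which makes (G4) automatic at those levels.

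*Step 3: counting.* Fix the tree. Say that a leaf *visits* a set if they have a good point in common.

(a) *A regular set is visited by at most $(1+2J/\alpha)^d$ leaves.* By (G1), these leaves contain disjoint balls of radius $\frac34\alpha\omega_J(c)$, centered within distance $J\omega_J(c)$ of $c$.

(b) *At most $(4d^2/\tau_b^2)^d$ leaves visit $E(b,c)$ without being contained in its zone.* We may assume $R<\infty$. Let $x$ be a good point of the star in such a leaf $A$. By (S3) and convexity, $A$ contains a point at distance $R/2$ from $x$.

Write $A=A_b(x)\cap P$, where $P$ is the intersection of the half-spaces in (G3). Lemma 6 gives a ball of radius $\tau_b^2R/(4d^2)$ inside $P\cap B(x,R/2)\subset P\cap Z$. By (G2), this ball lies in $A$. The balls of distinct leaves are disjoint subsets of $Z$, so comparing volumes proves (b).

(c) *A leaf is contained in the zone of at most one star that it visits.* Given two such stars, apply (S4) to a point of the leaf in the one of larger level, or in either if the levels are equal.

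(d) *A leaf visits at most $M$ sectors of a given star.* Pick one of its good points $y$ in each visited sector. By (A.2) and (G1), the leaf contains all the points $y'$. Now apply (G4) at the chosen point closest to $c$.

(e) *In a sector with $g$ groups that is visited by $h$ leaves, there are at most $g+h$ visiting leaf–group pairs.* Let $x\prec y\prec z$ be good points of the sector, with $x$ and $z$ in one leaf. Then $y'\in[x',z']$ lies in this leaf by convexity, and so does $y$. Thus both the leaves and the groups divide the good points into order intervals. Their common refinement has at most $g+h$ parts.

Let $I$ be the total number of visiting leaf–group pairs. Combining (a)–(e),
$$I\le\frac{(1+2J/\alpha)^d}{m}+M\Big(\frac{7s}k+\sum_{b\ge L}\frac{2^{-b}}m\Big(\frac{4d^2}{\tau_b^2}\Big)^d\Big)+\frac1m+\sum_{b\ge L}\frac{2^{-b}}m|\mathcal V_b| .$$
Both $1/\tau_b$ and $|\mathcal V_b|$ grow polynomially in $b$. Hence $I\le Ks/k$ for a constant $K=K(d,\alpha)$.

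The good points $x$ with $\mu(A(x)\cap G(x))<\delta k/s$ therefore have mass at most $K\delta$. The probability in the proposition is at most $C\alpha+K\delta$. Choose $\alpha$ first and then $\delta$. $\square$

**Proof of Lemma 2.** Put $\kappa=1/(8d)$. Take $L\ge\max(d,10)$ large enough that $2^{2-L}\le\alpha$ and $1+2\cdot8^{-L}\le2^\kappa$, and that the sum in Step 2 is at most $\alpha$. Set
$$\Lambda=4\Big(L+\sum_{j\ge0}2^{-\kappa j}\Big),\qquad J=\lceil9\Lambda\rceil .$$

*Step 1: centers.* Fix $b$ with $2^bm\le1$. As in Vitali's covering lemma, select balls $\bar B(c,\rho_b(c))$, $c\in[0,1]^d$, one at a time. Each must be disjoint from the previous ones, with radius at most twice the infimum of the radii still available. The process ends after at most $2^{-b}/m$ selections.

The *level-$b$ center* of $x$ is the first selected $c$ whose ball meets $\bar B(x,\rho_b(x))$. The selection rule and the Lipschitz property give
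$$\big||x-c|-\rho_b(x)\big|\le\rho_b(c)\le2\rho_b(x).\tag{A.3}$$

*Step 2: the exceptional set.* Say that a level $b$ is *sparse* for $x$ if $\rho_b(x)\le2^{\kappa b}\rho_0(x)$. For a center $c$ of level $b$, call $r>0$ *critical* in either of two cases:

- one of $\rho_b(c)$, $\rho_{b+1}(c)$ and $\omega_{b+1}(c)$ lies in $[8^{-b}r,8^br]$;
- $\mu\{z\in B(c,\rho_{b+1}(c)):4^{-b}r\le|z-c|\le4^br\}>2^{b/4}m$.

A point $x$ is *exceptional* if, for some sparse level $b\ge L$, the radius $\rho_b(x)$ is critical for its level-$b$ center.

Fix $b$ and $c$. The first case involves at most $Cb$ intervals $[2^i,2^{i+1})$. For the second, choose one such radius in each interval involved. Each $z$ belongs to at most $Cb$ of the resulting annuli, and the ball has mass at most $2^{b+1}m$. Thus at most $Cb2^{3b/4}$ intervals contain a critical radius.

Now consider the points with center $c$ for which $b$ is sparse and $\rho_b(x)\in[2^i,2^{i+1})$. They lie in $B(c,6\cdot2^i)$ and satisfy $\rho_0(x)\ge2^{i-\kappa b}$. Cover that ball by $C2^{\kappa db}$ sets of diameter less than $2^{i-\kappa b}$. Any of these sets that contains such a point has mass at most $m$. These points therefore have mass at most $C2^{b/8}m$.

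Summing over intervals, centers and levels, the exceptional set has mass at most
$$C\sum_{b\ge L}\frac{2^{-b}}m\cdot b2^{3b/4}\cdot2^{b/8}m=C\sum_{b\ge L}b2^{-b/8}\le\alpha .$$

*Step 3: regular sets.* Group the nonexceptional points with $\rho_0(x)\le\Lambda\omega_0(x)$ by their level-0 center $c$. For $j\ge J$, we have $(j+1)/\rho_j(x)\le1/\omega_0(x)$. Together with (A.3), this gives
$$\rho_j(x)>9\rho_0(x)\ge3|x-c| .$$
Hence $\frac23\rho_j(x)\le\rho_j(c)\le\frac43\rho_j(x)$, and the same inequalities hold for $\omega_J$. In particular $x\in B(c,\rho_J(c))$, a ball of mass at most $2^Jm$. Also $|x-c|\le3\Lambda\omega_J(x)\le J\omega_J(c)$. This proves item 2.

*Step 4: stars.* Let $x$ be nonexceptional with $\rho_0(x)>\Lambda\omega_0(x)$. Consider a sparse level $b\ge L$, with center $c$, and put $r=\rho_b(x)$. Since $r$ is not critical, (A.3) forces
$$\rho_b(c)<8^{-b}r,\qquad\big||x-c|-r\big|<8^{-b}r.\tag{A.4}$$
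For the same reason, one of two alternatives holds.

- The level is *flat*, meaning $\rho_{b+1}(c)<8^{-b}r$. Then $\rho_{b+1}(x)\le(1+2\cdot8^{-b})r$, so $b+1$ is also sparse.
- The level is a *gap*, meaning $\rho_{b+1}(c)>8^br$. Then $\rho_j(x)$ and $\rho_j(c)$ agree within a factor 2 for all $j>b$. So do $\omega_{b+1}(x)$ and $\omega_{b+1}(c)$.

A gap is in turn either *dominant*, with $\omega_{b+1}(c)>8^br$, or *recessive*, with $\omega_{b+1}(c)<8^{-b}r$.

Attach each sparse level $j\ge L$ to the first gap $b\ge j$. Such a gap exists because the radii are eventually infinite. The intervening levels are flat, so $\rho_b(x)\le2\rho_j(x)$. The levels attached to $b$ thus contribute at most $2b/\rho_b(x)$ to
$$\Sigma=\sum_{j\ge0}1/\rho_j(x)=1/\omega_0(x).$$

At a recessive gap, $1/\rho_b(x)\le2\cdot8^{-b}\Sigma$. The levels attached to recessive gaps therefore contribute at most $\sum_{b\ge L}4b8^{-b}\Sigma\le\Sigma/4$. The levels that are below $L$ or are not sparse contribute at most $\Lambda/(4\rho_0(x))<\Sigma/4$.

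A dominant gap must therefore exist. Let $b$ be the smallest one and $c$ its center, and assign $x$ to $E(b,c)$. Every level not yet counted is attached to $b$ or exceeds $b$. Hence, with $r=\rho_b(x)$,
$$\Sigma/2\le2b/r+1/\omega_{b+1}(x)\le3b/r .$$
With (A.4), this proves (S2).

The first part of (S1) follows from (A.4). The second holds because $r$ is not critical and $\rho_{b+1}(c)>8^br$. Dominance gives $t\le R/2$.

For any $y\in Z$ and $j>b$, the Lipschitz property gives $\rho_j(y)\ge\rho_j(c)/2$. Consequently,
$$2R\le2^{2-b}\omega_{b+1}(y),\qquad\bar B(c,\rho_b(c))\subset\bar B(y,2R)\qquad(y\in Z).\tag{A.5}$$
Taking $y=x$ completes (S3).

*Step 5: zones.* Suppose that $x\in E(b,c)$ lies in the zone of another star $E(b',c')$ with $b'\le b$.

If $b'=b$, the two selected balls are disjoint and have total mass at least $2^{b+1}m$. So $\rho_{b+1}(x)$ is finite. By (A.5), both balls lie within distance $2^{2-b}\rho_{b+1}(x)<\rho_{b+1}(x)$ of $x$. This contradicts the definition of $\rho_{b+1}(x)$.

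If $b'<b$, then (S2) and (A.5) for the second star give
$$\frac t{7b}\le\rho_{b'}(x)\le2^{2-b'}\omega_{b'+1}(x)\le\frac{2^{2-b'}\rho_b(x)}{b-b'}\le\frac{2^{3-b'}t}{b-b'} .$$
Thus $2^{b'}\le56b/(b-b')\le56(b'+1)$, which is false for $b'\ge10$. This proves (S4). $\square$

**Proof of Theorem 2.** *Sufficiency.* Following Stone (1977), we reduce to Lipschitz functions. Define
$$Q(f)=\mathbb E\sum_iw_i(X)|f(X_i)-f(X)|^2 .$$
Then $\sqrt Q$ is a seminorm, and $\mathrm{Bias}_n\le Q(\eta)$ by Jensen's inequality.

Let $V$ consist of $X$ and the subsample. We have $w_i\le7/\min(k,\hat s)$, and the leaves of the companion tree of Lemma 3 contain at most $2\min(k,\hat s)$ points. Exchangeability and that lemma give
$$Q(f)\le C\,\mathbb E\sum_{S}\frac{|S|}{|V|}\operatorname{Var}_S(f).\tag{A.6}$$
Here $S$ ranges over the point sets of the companion leaves, and $\operatorname{Var}_S$ is the empirical variance. In particular $Q(f)\le C\|f\|_{L^2(\mu)}^2$. By density, it suffices to prove $Q(f)\to0$ for 1-Lipschitz $f$.

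For such $f$, we have $\operatorname{Var}_S(f)\le\Delta(S):=\frac1{2|S|^2}\sum_{x,y\in S}|x-y|^2$. We track $\Delta$ as Dasgupta and Freund (2008) do. Suppose a split has pivot $z$, and its children have proportions $p$, $1-p$ and means $\bar x_1$, $\bar x_2$. It lowers the weighted average of $\Delta$ by $p(1-p)|\bar x_1-\bar x_2|^2$. Since $z$ separates the children along $U$,
$$|\bar x_1-\bar x_2|\ge\frac1{|S|}\sum_{x\in S}|U\cdot(x-z)|\ge\frac1{2|S|^2}\sum_{x,y\in S}|U\cdot(x-y)| .$$
As $|x-y|\le\sqrt d$, the right side has expectation at least $c_d\Delta(S)$. Also $p(1-p)\ge1/16$.

Given $V$, let $v_i$ be the expected weighted average of $\Delta$ at depth $i$. As long as $14^{-i}|V|>k+1$, all nodes of depth $i$ are split, and Jensen's inequality gives $v_{i+1}\le v_i-c_dv_i^2$. Hence $v_i\le1/(c_di)$ in this range. Later splits only decrease the average. If $s/k\to\infty$, then $\hat s/k\to\infty$ in probability, so (A.6) tends to zero.

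*Necessity.* Suppose that $\mathrm{Bias}_n\to0$ and that $s/k\le M$ along a subsequence. The kernel
$$K_n(x,z)=\sum_i\mathbb E[w_i(x)\mid X_i=z]$$
takes values in $[0,7M]$. As an integral operator on $L^2(\mu)$, it satisfies $K_n1=1$ and $\|K_n\eta-\eta\|^2\le\mathrm{Bias}_n$. Pass to a weak limit $K$ in $L^2(\mu\otimes\mu)$. Then $0\le K\le7M$, $K1=1$ and $K\eta=\eta$. In particular, $\eta$ is essentially bounded.

Let $\eta^*$ be its essential supremum, and put $D=\{\eta=\eta^*\}$. For almost every $x$ with $\eta(x)\ge\eta^*-u^2$, Markov's inequality shows that $K(x,z)\mu(dz)$ gives mass at least $1-u$ to $\{\eta\ge\eta^*-u\}$. Letting $u\to0$ yields $\mu(D)\ge1/(7M)$. Also $\mu(D)<1$, since $\eta$ is not constant. The identity $K\eta=\eta$ forces $K=0$ almost everywhere on $D\times D^c$. Thus
$$\pi_n:=\mathbb E\Big[\mathbb 1_{X\in D}\sum_iw_i(X)\mathbb 1_{X_i\notin D}\Big]\to0 .$$

We contradict this. Since $\pi_n\ge\mu(D)\mu(D^c)^s$, we may assume $s\to\infty$. The depth of the tree is bounded by a constant $h=h(M)$. Call a node *$\beta$-mixed* if it contains at least $\beta s$ points from each of $D$ and $D^c$. For some fixed $\beta_0>0$, the root is $\beta_0$-mixed with probability tending to one.

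Suppose that a $\beta$-mixed node with $N\ge2\beta s$ points is split, and that neither child is $\beta/20$-mixed. Then one child has fewer than $\beta s/20$ points of $D$, and the other has fewer than $\beta s/20$ points of $D^c$. So the pivot's rank is within $\beta s/20$ of the node's count in $D$ or its count in $D^c$. This has probability at most $2(\beta s/10+1)\cdot3/N$, which is at most $1/2$ for large $s$.

Consequently, for large $s$, some leaf $A$ is $\beta$-mixed with probability at least $2^{-h-1}$, where $\beta=\beta_020^{-h}$. Leaves are intersections of at most $h$ half-spaces. By the uniform law of large numbers, every such leaf has $\mu(A\cap D)\ge\beta/2$, except on an event of vanishing probability. It also gives weight at least $\beta$ to $D^c$. Hence $\liminf\pi_n>0$, a contradiction. $\square$

**Proof of Theorem 3.** Consistency is equivalent to $\mathrm{Bias}_n\to0$ together with $\mathrm{Div}_n\to0$. Apply Theorems 1 and 2. $\square$

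## B Auxiliary results

The first lemma compares the trees obtained by leaving out different points with a single tree.

**Lemma 3 (A companion tree).** *Let $V$ be a finite set with $|V|\ge2$. Let $A^{-x}$ be the leaf cell of $x$ in the tree grown on $V\setminus\{x\}$. There is a random companion tree on $V$, with leaf cells $\tilde A(\cdot)$, such that:*

1. *It splits exactly the nodes with more than $k+1$ points, along uniform directions, and each child receives at least $1/14$ of the points.*
2. *For every $x\in V$, the law of $A^{-x}$ is at most $e^{11}$ times the law of $\tilde A(x)$.*

*In particular, $\sum_{x\in V}\mathbb P(z\in A^{-x})\le e^{11}(k+1)$ for every $z\in\mathbb R^d$.*

*Proof.* At a companion node with $N+1$ points, choose the pivot's rank $j$ independently of the direction, with probability proportional to $\bar p(j)=\max(p_N(j),p_N(j-1))$. Both children have at least $N/7\ge(N+1)/14$ points. By unimodality,
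$$\sum_j\bar p(j)=1+\max_jp_N(j)\le1+3/N.$$

Now remove $x$ from this node and make an ordinary split in the same direction. The point of original rank $j$ is the pivot with probability $p_N(j)$, $p_N(j-1)$ or $0$. This is at most $1+3/N$ times its probability in the companion tree.

Along any path of $x$, the two constructions stop at the same time. The successive values $N\ge2$ shrink by a factor $6/7$ or smaller, so $\prod(1+3/N)\le e^{11}$. This proves item 2. The last claim follows because $\tilde A(z)$ contains at most $k+1$ points of $V$. $\square$

The next lemma adapts the potential argument of Dasgupta and Sinha (2015) from a pair of points to a ball.

**Lemma 4 (Cells contain balls).** *Let $\alpha\in(0,1)$ and $m=\alpha2^{-J}k/s$. Grow a tree on at most $s$ independent points with law $\mu$. Let $A_b(x)$ be the first cell on the path of $x$ with at most $2^bk$ points. For all $x$ and $b\ge0$,*
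$$\mathbb P\big(B(x,\alpha\omega_{b+J}(x))\not\subset A_b(x)\big)\le C\alpha .$$

*Proof.* Write $j=b+J$, $\rho_i=\rho_i(x)$ and $t=\alpha\omega_j(x)$. If $2^jm>1$, then $s<2^bk$ and $A_b(x)=\mathbb R^d$. So assume that $t$ is finite.

At a node with $N$ points, the cutting hyperplane meets $B(x,t)$ with conditional probability at most $\frac3N\sum_z\min(1,\sqrt d\,t/|z-x|)$, where $z$ ranges over the node. Each summand is at most
$$\mathbb 1_{|z-x|<\rho_j}+\sqrt d\,t\sum_{i\ge j}\big(\rho_i^{-1}-\rho_{i+1}^{-1}\big)\mathbb 1_{|z-x|<\rho_{i+1}} .$$

Let $n_i$ count the sample points in $B(x,\rho_i)$, so that $\mathbb En_i\le\alpha2^{i-j}2^bk$. The ancestors of $A_b(x)$ have more than $2^bk$ points, and their sizes grow geometrically. The sum of $\min(1,n_i/N)$ over these ancestors is therefore at most $\phi(n_i/(2^bk))$, where
$$\phi(y)=\sum_{u\ge0}\min\big(1,(6/7)^uy\big).$$
This function is increasing and concave. It satisfies $\phi(y)\le7y$, and $\phi(2^l)\le12l$ for integers $l\ge1$. By Jensen's inequality, the probability in the statement is at most
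$$21\alpha+36\sqrt d\,t\sum_{i\ge j}\big(\rho_i^{-1}-\rho_{i+1}^{-1}\big)(i+1-j).$$
Summation by parts shows that the last sum equals $1/\omega_j(x)$. $\square$

**Lemma 5 (Leaves near a cluster are needles).** *For $\alpha,\gamma\in(0,1)$ there are $a>0$ and $b_0$, depending only on $d,\alpha,\gamma$, with the following property. Let $b\ge b_0$ and $t=|x-c|>0$. Grow a tree on a fixed set of at most $2^bk$ points. Assume that*

- *at least $\gamma2^bk$ points lie in the core $\bar B(c,2^{-b}t)$;*
- *at most $2^{b/2}k$ points lie in the moat $\{z:2^{-b}t<|z-c|<2^bt\}$.*

*Then there is an event $\Omega$ with $\mathbb P(\Omega)\ge1-4\alpha$ such that, for every unit vector $v$ at angle $\theta$ from $x-c$,*
$$\mathbb P\big(\Omega\text{ holds and }A(x)\text{ meets }\{c+uv:u\ge t\}\big)\le e^{1-ab\theta}.$$

*Proof.* Follow the path of $x$ for $\lfloor b/12\rfloor$ steps. Throughout, the node has
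$$N\ge\gamma2^b7^{-b/12}k\ge\gamma2^{3b/4}k>4k$$
points, provided $b_0$ is large. So it is split, and each rank has probability at most $2/N$. Let $H$ be the number of its core points, and put $\xi=H/N$.

*Step 1: the core keeps a positive share.* Call a cut a *miss* if its hyperplane avoids $\bar B(c,t)$. A miss preserves $H$. Any other cut is an *accident* if its pivot is outside the core, or if it sends no core point to the side of $x$.

An accident requires one of three events: the pivot lies in the moat; the pivot $z$ satisfies $|z-c|\ge2^bt$ and $|U\cdot(z-c)|\le t$; or the pivot is the core point with the largest projection. Its conditional probability is therefore at most $\zeta=C\gamma^{-1}2^{-b/4}$.

Given $U$, each new core count $l\ge1$ arises from at most two pivots in the core. Writing $\xi'$ for the next value of $\xi$, we get, when $H\ge1$,
$$\mathbb E\big[\xi'^{-1/2};\text{ no accident}\mid\text{past}\big]\le\sqrt{\tfrac67}\,\xi^{-1/2}\Big(1+\frac4N\sum_{l=1}^H\sqrt{H/l}\Big)\le0.93\,\xi^{-1/2}+8 .$$
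By iteration, $\mathbb E[\xi_i^{-1/2};\text{ no accident before step }i]\le\gamma^{-1/2}+115$. Define $\xi_*$ by $\sqrt{\xi_*}\,(\gamma^{-1/2}+115)=\alpha$. For large $b_0$, Markov's inequality gives
$$\mathbb P(\xi_i<\xi_*)\le\alpha+b\zeta\le2\alpha .$$

Choose an integer $h$ with $\xi_*(7/6)^{h-1}\ge1/3$. Form $g=\lfloor b/(12h)\rfloor$ consecutive blocks of $h$ steps. A block is *favorable* if $\xi\ge\xi_*$ at its start. Let $\Omega$ be the event that at least half the blocks are favorable. By Markov's inequality, $\mathbb P(\Omega)\ge1-4\alpha$.

*Step 2: each favorable block may cut off the half-line.* We will take $a\le1$, so we may assume $\theta\ge1/b$.

While $\xi<1/3$, a miss has conditional probability at least $1-2\xi-\zeta\ge1/4$. It multiplies $\xi$ by at least $7/6$.

Suppose now that $\xi\ge1/3$. For any $U$, the points whose projections are within $2^{-b}t$ of $U\cdot c$ occupy at least $N/3$ consecutive ranks. A subinterval of $[0,1]$ of length $1/3$ meets $[1/4,3/4]$ in length at least $1/12$. So the pivot is one of these points with probability at least $1/6$.

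Such a cut separates $x$ from the whole half-line if $U\cdot(x-c)<-2^{-b}t$ and $U\cdot v>2^{-b}$. This condition on $U$ has probability at least
$$\theta/(2\pi)-2\sqrt d\,2^{-b}\ge\theta/7.$$

Given the past, a favorable block thus contains a separating cut with probability at least $p=4^{-h}\theta/42$. Let $f_i$ count the favorable blocks among the first $i$. Then
$$(1-p)^{-f_i}\,\mathbb 1_{\text{no separating cut in the first }i\text{ blocks}}$$
is a supermartingale. The probability in the statement is therefore at most $(1-p)^{g/2}\le e^{-ab\theta}$, with $a=4^{-h}/(2016h)$. $\square$

**Lemma 6 (Generic polyhedra are not too thin).** *Let $0<\tau\le1$. Call a family of unit vectors $\tau$-generic if each is at distance at least $\tau$ from the span of any $d-1$ or fewer others. Let $P$ be a finite intersection of open or closed half-spaces with $\tau$-generic outer normals $u_i$. If $x,y\in P$ and $|x-y|=r>0$, then $P\cap B(x,r)$ contains an open ball of radius $\tau^2r/(2d^2)$.*

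*Proof.* Any $d$ or fewer normals are linearly independent, and their dual basis in their span consists of vectors of length at most $1/\tau$. Let
$$I=\{i:|u_i\cdot(y-x)|<\tau r/d\}.$$
Then $|I|\le d-1$, since otherwise expanding $y-x$ in a dual basis would give $r<r$. Hence there is a vector $e$ with $|e|\le(d-1)/\tau$ and $u_i\cdot e=-1$ for all $i\in I$.

Put $p=(x+y)/2$ and $h=\tau^2r/(2d^2)$. Every $z\in B(p+he,h)$ satisfies $|z-p|<\tau r/(2d)$, and so lies in $B(x,r)$. For $i\in I$, we have $u_i\cdot z<u_i\cdot p$. For $i\notin I$,
$$u_i\cdot z<u_i\cdot p+\tau r/(2d)\le\max(u_i\cdot x,u_i\cdot y).$$
Thus $z\in P$. $\square$

## C Previous results

**Efron–Stein inequality.** Suppose that a function of $s$ independent variables changes by at most one when a single argument is changed. Then its variance is at most $s/2$. This applies to $\hat s$ under sampling with replacement. Without replacement, $\hat s=s$.

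**Uniform law of large numbers (Vapnik–Chervonenkis).** Fix $d$ and $h$, and let $\hat\mu_N$ be the empirical measure of $N$ independent points with law $\mu$. Then $\sup_A|\hat\mu_N(A)-\mu(A)|\to0$ in probability, where $A$ ranges over intersections of at most $h$ half-spaces. The same holds when every $A$ is intersected with one fixed Borel set.
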